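# Sharp Bounds and Their Limits in Time-Varying Nonseparable Panel Data Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the bounds of Ishihara (2020) for monotone nonseparable panel data models can be tightened. For outcomes with $K<\infty$ values, we derive explicit sharp bounds on the structural function and on the average effect of one regressor value relative to another. No condition on the support of the regressors is needed. The same formulas need not be sharp for a policy that gives different values to different individuals, such as holding everyone at their first-period regressor. When the regressors have finite rectangular support, the resulting interval is at most $K$ times as wide as the sharp one, and this factor is attained. If $\mathrm P\neq\mathrm{NP}$, no polynomial-time procedure guarantees a factor below $(K+1)/2$. If the Unique Games Conjecture also holds, none guarantees a factor below $K$. Under these two hypotheses and on general finite supports, every valid polynomial-time procedure must sometimes report an almost uninformative interval for a parameter that is almost point identified. This happens with binary outcomes, and with continuous outcomes when the support is disconnected.

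## 1 Introduction

We study counterfactuals in the panel data model

$$
Y_{it}=g_t(X_{it},U_{it}),\qquad i=1,\dots,n,\quad t=1,\dots,T. \tag{1}
$$

The function $g_t$ is increasing in the scalar unobservable $U_{it}$ and may change freely over time. The distribution of $U_{it}$ given $\mathbf X_i=(X_{i1},\dots,X_{iT})$ is the same in every period.

Ishihara (2020) obtains two identification results for (1). With continuous outcomes, $g_t$ is point identified if the regressor values are connected through the joint support (his Theorem 1). With discrete outcomes, $g_t$ can be bounded if the support is rectangular (his Theorem 5). The bounds are not claimed to be sharp. We determine how much more can be extracted from the model when the outcome takes $K<\infty$ values.

Our starting point is to divide the population into cells, according to the regressors and the conditional quantiles of the outcomes, and to take the worst case in each cell. We call the results *cellwise bounds*. They may be conservative, because a single structural function has to serve all cells.

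The first result is that nothing is lost when two regressor values are compared. We construct one structural function that realizes the worst case in every cell at once. This gives sharp bounds on $g_t$, on average treatment effects, and on the share of individuals who gain from a treatment, for any $T$ and any support.

The second result concerns policies. A leading example is $E[Y_2-g_2(X_1,U_2)]$, the average effect of the regressor changes that actually took place. In a standard difference-in-differences (DID) design, this is the effect on the treated times the treated share. On a finite rectangular support, we show that cellwise bounds for a policy are at most $K$ times as wide as the sharp bounds. An example with a binary regressor attains this factor.

The third result is a matching lower bound. Under $\mathrm P\ne\mathrm{NP}$ and the Unique Games Conjecture, no valid polynomial-time procedure improves the factor $K$. Without a support condition, no such procedure improves appreciably on the trivial bounds in the worst case, even on distributions that almost point identify the effect. We also obtain weaker constants from $\mathrm P\neq\mathrm{NP}$ alone. Thus the support conditions in both of Ishihara's theorems matter for computation as well as for identification.

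The closest earlier results are the following. Athey and Imbens (2006) give sharp bounds for discrete outcomes with two groups and two periods. Ghanem, Kédagni, and Mourifié (2023) treat general outcome distributions in that design. Botosaru and Muris (2023) bound counterfactual probabilities conditional on $\mathbf X$ in a time-varying linear index model, taking the index coefficients and link functions as given. Our bounds on $g_t$ are a nonparametric counterpart of theirs. They do not prove sharpness, and their known index orders all thresholds, whereas our problem arises because the order is only partly known. Chesher (2010), Chesher, Rosen, and Zhang (2024), and Gao and Wang (2024) characterize identified sets in related discrete models through inequalities. Zaffalon et al. (2024) show that counterfactual inference is NP-hard in general causal graphs. We are not aware of an earlier tight approximation threshold for identified sets in panel data models.

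We borrow several ideas. Ordering thresholds by comparing probabilities across periods goes back to Manski (1987), and composing quantile-quantile maps is Ishihara's device. Khan, Saveski, and Ugander (2024) use a lattice property to attain pointwise bounds jointly in a different problem. Our lower bounds rest on the hardness of the maximum acyclic subgraph problem, due to Guruswami et al. (2011) and Bhangale and Khot (2022).

Section 2 derives the sharp bounds, Section 3 studies policies, and Section 4 gives the lower bounds. Section 5 concludes. Proofs and auxiliary lemmas follow in two appendices.

## 2 Identification

We omit the index $i$. Let $\mathcal S$ be the support of $\mathbf X$, let $\mathcal X_t$ be its projection on period $t$, and write $Y_t(x)\equiv g_t(x,U_t)$.

**Assumption A1.** *Each $g_t(x,\cdot)$ is weakly increasing and takes values in a set $\mathcal Y\subset\mathbb R$ with $K$ elements, where $2\le K<\infty$.*

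**Assumption A2.** *Each $U_t$ is uniformly distributed on $[0,1]$.*

**Assumption A3.** *For each $\mathbf x\in\mathcal S$, the distribution function $F_{\mathbf x}$ of $U_t$ given $\mathbf X=\mathbf x$ does not depend on $t$. It is continuous and strictly increasing on $[0,1]$.*

These are Ishihara's Assumptions D1–D4 with finitely many outcomes, except that we do not require the same outcome support in every period. Without loss of generality, $g_t(x,\cdot)$ is left-continuous on $(0,1]$.

As in that paper, the data consist of the law of $\mathbf X$ and the law of $\mathbf Y=(Y_1,\dots,Y_T)$ given $\mathbf X=\mathbf x$ for every $\mathbf x\in\mathcal S$. They are generated by a Borel measurable structure that satisfies A1–A3. The *sharp bounds* $\underline\theta$ and $\overline\theta$ on a parameter $\theta$ are its infimum and supremum over all universally measurable structures that satisfy A1–A3 and reproduce the data. The two notions of measurability coincide when $\mathcal S$ is countable.

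Call a pair $a=(t,x)$ with $x\in\mathcal X_t$ a *node*. A *profile* $r$ assigns an outcome $r_a\in\mathcal Y$ to every node, and we write $r_{\mathbf x}\equiv(r_{(t,x_t)})_{t\le T}$. For example, $g(u)$ is the profile with $g_{(t,x)}(u)=g_t(x,u)$. Let $F$ and $Q$ denote distribution and quantile functions, and define

$$
\Gamma_{\mathbf x}\equiv\big\{(Q_{Y_t|\mathbf X}(\tau|\mathbf x))_{t\le T}:\tau\in(0,1]\big\},\qquad
\mathcal R\equiv\{r:r_{\mathbf x}\in\Gamma_{\mathbf x}\text{ for all }\mathbf x\in\mathcal S\}.
$$

Each $\Gamma_{\mathbf x}$ is finite and totally ordered. Hence $\mathcal R$ is closed under coordinatewise maxima ($\vee$) and minima ($\wedge$) of arbitrary nonempty families. Because

$$
Q_{Y_t|\mathbf X}(\tau|\mathbf x)=g_t(x_t,F_{\mathbf x}^{-1}(\tau)), \tag{2}
$$

we have $g(u)\in\mathcal R$ for every $u$.

A *cell* is a pair $(\mathbf x,q)$ with $q\in\Gamma_{\mathbf x}$. Put $\mathcal R(\mathbf x,q)\equiv\{r\in\mathcal R:r_{\mathbf x}=q\}$. Let $\mathbf Q\equiv(Q_{Y_t|\mathbf X}(V|\mathbf X))_{t\le T}$, where $V$ is uniform on $(0,1]$ and independent of $\mathbf X$.

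We consider parameters $\theta=E[\psi(\mathbf X,g(U_t))]$, where $\psi$ is bounded, measurable, and involves finitely many nodes. By (2), $\theta$ lies between the cellwise bounds

$$
\theta^L\equiv E\Big[\min_{r\in\mathcal R(\mathbf X,\mathbf Q)}\psi(\mathbf X,r)\Big],\qquad
\theta^U\equiv E\Big[\max_{r\in\mathcal R(\mathbf X,\mathbf Q)}\psi(\mathbf X,r)\Big]. \tag{3}
$$

These bounds can be made explicit. For $\mathbf x\in\mathcal S$ and periods $s,t$, possibly equal, call the map

$$
y\mapsto Q_{Y_t|\mathbf X}\big(F_{Y_s|\mathbf X}(y|\mathbf x)\,\big|\,\mathbf x\big)
$$

a *link* from $(s,x_s)$ to $(t,x_t)$. Here $Q(0)=-\infty$ and $F(-\infty)=0$. Let $C_{b,a}(y)$ be the smallest value obtained by applying to $y$ a finite chain of links from $a$ to $b$, with $C_{b,a}=+\infty$ if there is no such chain. Lemma 2 shows that finitely many requirements $r_{a_i}=y_i$ are met by some $r\in\mathcal R$ if and only if

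$$
y_j\le C_{a_j,a_i}(y_i)\quad\text{for all }i,j. \tag{4}
$$

Suppose $\psi(\mathbf x,\cdot)$ involves at most two nodes. Each extremum in (3) is then found by checking (4) for at most $K^2$ candidates. When $\mathcal S$ is finite, $C$ is computed by a reachability search over node–outcome pairs, so the whole calculation takes polynomial time.

**Theorem 1.** *Let A1–A3 hold, with no restriction on $\mathcal S$. Fix $t$ and $x,x'\in\mathcal X_t$. Let $\phi$ be weakly increasing in its first argument and weakly decreasing in its second, and let $\omega\ge0$ be bounded and measurable. Then the cellwise bounds (3) are sharp for*

$$
\theta=E\big[\omega(\mathbf X)\,\phi(Y_t(x),Y_t(x'))\big].
$$

The choice $\phi(y,y')=y-y'$ gives average effects, and $\phi(y,y')=\mathbf 1\{y-y'>c\}$ gives the distribution of effects at $c$. The weight $\omega$ selects a subpopulation.

Let $y^L_{t,x}$ and $y^U_{t,x}$ be the smallest and largest values of $r_{(t,x)}$ over $\mathcal R(\mathbf X,\mathbf Q)$. These random variables have identified distributions.

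**Corollary 1.** *Under A1–A3, for all $t$, $x\in\mathcal X_t$, and $u\in(0,1]$,*

$$
Q_{y^L_{t,x}}(u)\le g_t(x,u)\le Q_{y^U_{t,x}}(u).
$$

*Except for at most $K$ values of $u$, each bound is attained by a structure that reproduces the data.*

To see what Theorem 1 requires, consider a *path* $u\mapsto\gamma(u)$ of profiles on $(0,1]$ that is weakly increasing, left-continuous, and measurable in the node. Call it *admissible* if the range of $\gamma_{\mathbf x}$ is $\Gamma_{\mathbf x}$ for every $\mathbf x$. Define

$$
M(\gamma)\equiv E\big[\max\{\psi(\mathbf X,\gamma(u)):\gamma_{\mathbf X}(u)=\mathbf Q\}\big],
$$

and define $m(\gamma)$ with a minimum in place of the maximum. Lemma 1 shows that

$$
\overline\theta=\sup_{\gamma\text{ admissible}}M(\gamma),\qquad
\underline\theta=\inf_{\gamma\text{ admissible}}m(\gamma). \tag{5}
$$

We must therefore find maximizers for all cells that lie on one increasing path.

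**Example 1 (DID model with binary outcomes).** Let $X_1=0$, and let $X_2=D$ be binary with mean $0.5$. Suppose the mean outcome moves from $0.4$ to $0.5$ when $D=1$, and from $0.3$ to $0.2$ when $D=0$. For these numbers, Ishihara's Example 3 bounds $E[Y_2(1)-Y_2(0)]$ by $[0,0.65]$.

Here $\mathcal R=\{r:r_{(2,0)}\le r_{(1,0)}\le r_{(2,1)}\}$. The effect must equal one in cells of total probability $0.1$, and it must equal zero in cells of total probability $0.35$. Elsewhere it can be either. The sharp bounds are $[0.1,0.65]$, which exclude zero. In this design they can also be obtained from Athey and Imbens (2006).

## 3 Policy Effects

Now let $\mathcal S$ be finite. A *policy* is a map $h:\mathcal S\to\mathcal X_t$, and its mean outcome is

$$
\theta_h\equiv E[Y_t(h(\mathbf X))].
$$

When $T=t=2$ and $\mathcal X_1\subset\mathcal X_2$, we call $h(\mathbf x)=x_1$ the *status quo policy*.

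By Theorem 1, the cellwise bounds on $\theta_h$ are averages of the sharp bounds on $E[Y_t(h(\mathbf x))|\mathbf X=\mathbf x]$. The next theorem gives the largest possible loss from this averaging on a rectangular support.

**Theorem 2.** *Let A1–A3 hold and let $\mathcal S$ be finite. Suppose the support of $(X_s,X_t)$ is $\mathcal X_s\times\mathcal X_t$ for every $s\ne t$. Then every policy $h$ for period $t$ satisfies*

$$
\theta_h^U-\theta_h^L\le K\,(\overline\theta_h-\underline\theta_h).
$$

*For every $K$, equality holds with both sides positive for the status quo policy in a design with $T=2$ and a binary regressor.*

The factor does not depend on $T$, on the number of regressor values, or on the spacing of the outcomes. The proof rearranges the jumps of $g_t$ at random. For $K=2$, it is essentially the classical observation that a random ordering directs half of the arcs of a graph forward.

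Our examples share one ingredient. Let $\pi=(\pi_{ij})$ be a probability distribution on $\{1,\dots,N\}^2$, where $N\ge2$, and define

$$
\nu(\pi)\equiv\max_{\sigma}\sum_{i\ne j}\pi_{ij}\operatorname{sgn}(\sigma_j-\sigma_i),
$$

where $\sigma$ ranges over permutations. This is the largest net upward mobility that any ranking of the $N$ values can produce. It is zero when $\pi$ is symmetric. Any real random variables $\xi_1,\dots,\xi_N$ satisfy

$$
-\nu(\pi)\le\sum_{i\neq j}\pi_{ij}E[\operatorname{sgn}(\xi_j-\xi_i)]\le\nu(\pi). \tag{6}
$$

For the upper bound, rank each realization and average over two opposite ways of breaking ties. Reversing the ranking gives the lower bound. Both bounds are attained by placing the $\xi_i$ in suitably ordered disjoint intervals.

**Example 2 (rectangular support).** Let $P(\mathbf X=(i,j))=\pi_{ij}>0$ and $\mathcal Y=\{0,\dots,K-1\}$. Let $Y_1$, $Y_2$, and $\mathbf X$ be independent, with

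$$
P(Y_1=0)=\tfrac12,\qquad P(Y_1=k)=\tfrac1{2(K-1)}\ \ (k\ge1),\qquad P(Y_2=k)=\tfrac1{2K}\ \ (k\le K-2).
$$

These data arise from $g_t(x,\cdot)=Q_{Y_t}$ and independent uniform unobservables. Consider the status quo policy, and let $\mu\equiv\sum_{i\ne j}\pi_{ij}$ be the share of movers.

A path is admissible exactly when every coordinate takes all $K$ values and every period-2 jump strictly precedes every period-1 jump. Let $c_{i1}<\dots<c_{i,K-1}$ be the jump points of $\gamma_{(2,i)}$.

The counterfactual is known for stayers, and it equals $K-1$ in cells with $q_1\ge1$. The remaining cells have $\mathbf x=(i,j)$ with $i\neq j$, $q=(0,k)$, and probability $\pi_{ij}/(2K)$. In each of them $r_{(2,i)}$ is unrestricted, so

$$
\theta_h^U-\theta_h^L=\mu(K-1)/2.
$$

For a given path and pair $(i,j)$, the maxima and the minima of $\gamma_{(2,i)}$ on these $K$ cells sum, respectively, to

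$$
K-1+\#\{(l,k):c_{il}<c_{jk}\}\qquad\text{and}\qquad\#\{(l,k):c_{il}\le c_{jk}\}.
$$

Draw $\xi_i$ uniformly from the jump points of $\gamma_{(2,i)}$, independently across $i$. The number $(K-1)^2(1+E[\operatorname{sgn}(\xi_j-\xi_i)])/2$ lies between the two counts, and it equals both when there are no ties. Hence (5) and (6) give

$$
\overline\theta_h-\underline\theta_h=\frac{K-1}{2K}\big\{\mu+(K-1)\nu(\pi)\big\}. \tag{7}
$$

For symmetric $\pi$, the cellwise interval is exactly $K$ times as wide as the sharp one.

This example also shows that Theorem 1 cannot cover further linear contrasts. Consider $\sum_i\lambda_iE[Y_2(i)]$ with $\lambda_i,\lambda_j>0$ for some $i\neq j$. In a cell with $x_2=i$ and $q=(0,0)$, every maximizer has $(r_{(2,i)},r_{(2,j)})=(0,K-1)$. With $x_2=j$, every maximizer has $(K-1,0)$. No increasing path contains both, and $M$ takes finitely many values, so $\overline\theta<\theta^U$. Changing signs handles two negative coefficients. Thus the cellwise bounds on a linear contrast are always sharp if and only if it has at most one positive and at most one negative coefficient.

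## 4 Computational Lower Bounds

A *procedure* is a deterministic algorithm that receives the population distribution as a finite table of rational probabilities and returns an interval. It is *valid* on a class of distributions if the interval contains $[\underline\theta_h,\overline\theta_h]$ for every member of the class.

We use two published results. If $w$ is a distribution on the arcs of a directed graph, its maximum acyclic subgraph has weight $(1+\nu(w))/2$. For every $\delta>0$, it is NP-hard to distinguish weight at most $1/2+\delta$ from:

- weight at least $3/4-\delta$. This is the gap behind the factor $2/3$ in Bhangale and Khot (2022).
- weight at least $1-\delta$, if the Unique Games Conjecture of Khot (2002) holds. This is due to Guruswami et al. (2011).

Set $\kappa=1/2$, or $\kappa=1$ if the conjecture is assumed. Then, for every $\delta>0$,

$$
\text{it is NP-hard to distinguish }\ \nu(w)\le\delta\ \text{ from }\ \nu(w)\ge\kappa-\delta. \tag{8}
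$$

By the *continuous model* we mean A2 and A3 with each $g_t(x,\cdot)$ continuous and strictly increasing. This is the model of Ishihara's Corollary 1, without its support condition.

**Theorem 3.** *Suppose $\mathrm P\ne\mathrm{NP}$. Let $T=2$, let $h$ be the status quo policy, and fix $\varepsilon>0$. Every polynomial-time procedure that is valid on one of the following classes has the stated property.*

*(i) The class with A1–A3, $\mathcal Y=\{0,\dots,K-1\}$, and finite rectangular support. For some input, the reported length exceeds $1+\kappa(K-1)-\varepsilon$ times the sharp width.*

*(ii) The class with A1–A3, $\mathcal Y=\{0,1\}$, finite support, and no stayers. For some input, the sharp width is at most $\varepsilon$ and the reported length is at least $\kappa-\varepsilon$.*

*(iii) The continuous model with finite support, where $Y_1$ and $Y_2$ are independent and uniform on $[0,1]$ given $\mathbf X$, and the input is the law of $\mathbf X$. The conclusion of (ii) holds.*

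For $\kappa=1$, part (i) matches Theorem 2, so the cellwise bounds have the best worst-case ratio among polynomial-time procedures. Parts (ii) and (iii) then match the trivial interval $[0,1]$. They rest on the following constructions, in which all $\pi_{ij}$ are positive.

**Example 3 (binary outcomes without stayers).** Fix an integer $L\ge3$ and put $\delta=1/L$. Let $\mathcal D=\{1,\dots,N\}\times\{0,\dots,L\}$ and $\mathcal X_1=\mathcal X_2=\mathcal D^2$. The outcomes are independent given $\mathbf X$, and there are two disjoint kinds of regressor values.

- With probability $\delta$, draw $(d,d',d'')$ uniformly from the triples in $\mathcal D^3$ whose entries are not all equal. Set $X_1=(d,d')$ and $X_2=(d',d'')$. Each outcome is zero with probability $1/2$.
- With probability $1-\delta$, independently draw $(i,j)$ from $\pi$, $l$ uniformly from $\{0,\dots,L\}$, and $k$ uniformly from $\{1,\dots,L\}$. Set $X_1=((i,l),(j,k-1))$ and $X_2=((j,k),(j,k))$. Here $Y_1=0$ with probability $\delta$, and $Y_2=0$ with probability $1-\delta$.

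No one has $X_1=X_2$. The first kind forces all nodes $(1,(d,d'))$ and $(2,(d',d''))$ with the same $d'$ to jump at a common point $c_{d'}\in(0,1)$. The second kind forces $c_{j0}<\dots<c_{jL}$. Admissibility imposes nothing else.

Any such array generates the data. It suffices to choose each $F_{\mathbf x}$ with the required values at the relevant jump points, draw $U_1,U_2$ independently from it, and rescale $u$ to satisfy A2.

The cells of the second kind with $q=(1,0)$ have total probability at least $1-3\delta$. Such a cell occupies the interval $(c_{j,k-1},c_{jk}]$, and the counterfactual there is $\mathbf 1\{u>c_{il}\}$. Its maximum is $\mathbf 1\{c_{il}<c_{jk}\}$ and its minimum is $\mathbf 1\{c_{il}\le c_{j,k-1}\}$.

Let $\xi_i$ and $\xi_j'$ be independent uniform draws from rows $i$ and $j$ of the array. They tie with probability at most $\delta$. The laws of $k$ and $k-1$ are within $\delta$ of the uniform law on $\{0,\dots,L\}$ in total variation. Given $(i,j)$, both indicators therefore have mean within $2\delta$ of $(1+E[\operatorname{sgn}(\xi'_j-\xi_i)])/2$, which equals $1/2$ when $i=j$. By (5) and (6),

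$$
\Big|\overline\theta_h-\frac{1+\nu(\pi)}2\Big|\le5\delta,\qquad
\Big|\underline\theta_h-\frac{1-\nu(\pi)}2\Big|\le5\delta. \tag{9}
$$

**Example 4 (continuous outcomes with a lagged treatment).** Let $X_t=(D_{t-1},D_t)$. The pair $(D_0,D_1)$ has law $\pi$, and $D_2$ is an independent uniform draw from $\{1,\dots,N\}$. Given $\mathbf X$, the outcomes are independent and uniform on $[0,1]$. Ishihara's support condition fails, because no chain of links changes $D_1$.

In the continuous model, uniform outcomes imply $g_t(x_t,\cdot)=F_{\mathbf x}$. Hence $g_1((i,j),\cdot)=g_2((j,k),\cdot)$ for all $i,j,k$, and this function depends only on $j$. Call it $G_j$. Conversely, any continuous, strictly increasing distribution functions $G_1,\dots,G_N$ on $[0,1]$ reproduce the data. We set $U_t=G_{D_1}^{-1}(Y_t)$ and rescale $u$ to satisfy A2, which leaves $\theta_h$ unchanged.

With independent $\xi_j\sim G_j$,

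$$
\theta_h=\sum_{i,j}\pi_{ij}\int G_i\,dG_j=\frac12+\frac12\sum_{i\ne j}\pi_{ij}E[\operatorname{sgn}(\xi_j-\xi_i)].
$$

The $G_j$ can put almost all their mass on disjoint intervals, so (6) gives

$$
\underline\theta_h=\frac{1-\nu(\pi)}2,\qquad \overline\theta_h=\frac{1+\nu(\pi)}2. \tag{10}
$$

In particular, a symmetric $\pi$ point identifies $\theta_h$. Yet for every $\mathbf x$ with $D_0\ne D_1$, the sharp bounds on the conditional counterfactual mean are $0$ and $1$.

## 5 Conclusion

With finitely many outcomes, Ishihara's bounds can be replaced by explicit sharp bounds on the structural function and on pairwise effects, whatever the support. For policies on finite rectangular supports, the same formulas lose a factor of at most $K$. Under $\mathrm P\ne\mathrm{NP}$ and the Unique Games Conjecture, no polynomial-time procedure has a better guarantee.

The lower bounds concern worst-case designs with many regressor values. In small designs, (5) can be evaluated by enumerating the orderings of the jump points. We have not studied sampling error, or Theorem 2 for continuous regressors.

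## Appendix 1: Proofs

**Proof of Theorem 1.** Put $a=(t,x)$, $b=(t,x')$, and $z(r)=(r_a,r_b)$. By (5), the upper bound is sharp if one admissible path contains a maximizer of $\phi(z(r))$ over $\mathcal R(\mathbf x,q)$ for every cell. The lower bound then follows by exchanging $a$ and $b$ and using $(y',y)\mapsto-\phi(y,y')$.

*Step 1: restricting the maximizers.* Let $\mathcal Z$ be the set of values $z(r)$, $r\in\mathcal R$, for which no $r'\in\mathcal R$ has both $r'_a>r_a$ and $r'_b<r_b$. Any two elements of $\mathcal Z$ are comparable.

Fix a cell. Among its maximizers, choose $r$ with the largest $r_a-r_b$. Suppose that some $r'\in\mathcal R$ has $r'_a>r_a$ and $r'_b<r_b$. Since $\Gamma_{\mathbf x}$ is totally ordered, one of two cases applies.

- If $r'_{\mathbf x}\le q$, then $r\vee r'\in\mathcal R(\mathbf x,q)$ and $z(r\vee r')=(r'_a,r_b)$.
- If $r'_{\mathbf x}\ge q$, then $r\wedge r'\in\mathcal R(\mathbf x,q)$ and $z(r\wedge r')=(r_a,r'_b)$.

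Either profile is a maximizer with a larger difference, which is a contradiction. So every cell has a maximizer with $z(r)\in\mathcal Z$. List $\mathcal Z$ in increasing order as $z^1,\dots,z^J$.

*Step 2: constructing an increasing sequence.* Let $\underline r^k$ and $\overline r^k$ be the least and greatest elements of $\{r\in\mathcal R:z(r)=z^k\}$. Their values at a node $c$ are the extreme $y$ for which the requirements $z(r)=z^k$ and $r_c=y$ pass (4). Both profiles are therefore universally measurable by Lemma 2.

For $\alpha\le\beta$, write $[r]_\alpha^\beta\equiv(r\vee\alpha)\wedge\beta$. Let $\beta^0$ and $\alpha^{J+1}$ be the constant profiles $\min\mathcal Y$ and $\max\mathcal Y$, and regard the indices $0$ and $J+1$ as already processed.

Process $k=1,\dots,J$ in decreasing order of $\phi(z^k)$, breaking ties arbitrarily. When $k$ is reached, let $i<k<j$ be the nearest processed indices, and set

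$$
\alpha^k=[\underline r^k]_{\beta^i}^{\alpha^j},\qquad \beta^k=[\overline r^k]_{\beta^i}^{\alpha^j}.
$$

By induction, $\beta^i\le\alpha^k\le\beta^k\le\alpha^j$, both new profiles belong to $\mathcal R$, and $z(\alpha^k)=z(\beta^k)=z^k$. The last claim holds because $z(\beta^i)\le z^k\le z(\alpha^j)$. At the end,

$$
\beta^0\le\alpha^1\le\beta^1\le\dots\le\alpha^J\le\beta^J\le\alpha^{J+1}.
$$

Relabel this sequence as $r^0,\dots,r^{2J+1}$, and define

$$
\gamma\Big(\frac{l+u}{2J+1}\Big)=[g(u)]_{r^l}^{r^{l+1}},\qquad u\in(0,1],\quad l=0,\dots,2J.
$$

This is a path with values in $\mathcal R$. For any cell, $q$ is comparable with every $r^l_{\mathbf x}$, so $r^l_{\mathbf x}\le q\le r^{l+1}_{\mathbf x}$ for some $l$. Taking $u$ with $g_{\mathbf x}(u)=q$ shows that $\gamma_{\mathbf x}$ takes the value $q$. Hence $\gamma$ is admissible.

*Step 3: attaining every maximum.* Fix a cell. Let $k\in\{1,\dots,J\}$ be the first index processed for which some $r\in\mathcal R(\mathbf x,q)$ has $z(r)=z^k$. By Step 1, $\phi(z^k)$ is the maximum for this cell. Let $i<k<j$ be the indices used when $k$ was processed.

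We claim that $\beta^i_{\mathbf x}\le q$. This is clear if $i=0$. Otherwise, failure of the claim gives $\beta^i_{\mathbf x}\ge q$. Then $r\wedge\beta^i\in\mathcal R(\mathbf x,q)$ and $z(r\wedge\beta^i)=z^i$, contrary to the choice of $k$. The same argument with $r\vee\alpha^j$ gives $q\le\alpha^j_{\mathbf x}$.

Since $\underline r^k_{\mathbf x}\le q\le\overline r^k_{\mathbf x}$, it follows that $\alpha^k_{\mathbf x}\le q\le\beta^k_{\mathbf x}$. Take $u$ with $g_{\mathbf x}(u)=q$. The profile $[g(u)]_{\alpha^k}^{\beta^k}$ lies on $\gamma$, belongs to $\mathcal R(\mathbf x,q)$, and has $z$-value $z^k$. ∎

**Proof of Corollary 1.** Omit the subscripts $t,x$. Apply Theorem 1 to indicators of the first argument. For every $y$, the infimum of $P(Y_t(x)<y)$ is $P(y^U<y)$, and the supremum of $P(Y_t(x)\le y)$ is $P(y^L\le y)$. By A2, $g_t(x,\cdot)$ is the quantile function of $Y_t(x)$, so the bounds hold.

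For $y=Q_{y^U}(u)$ we have $P(y^U<y)<u$. Some structure therefore has $P(Y_t(x)<y)<u$, that is, $g_t(x,u)\ge y$.

For $y=Q_{y^L}(u)$ we have $P(y^L\le y)>u$, unless $u$ is one of the at most $K$ positive values of the distribution function of $y^L$. Outside these values, some structure has $P(Y_t(x)\le y)>u$, and hence $g_t(x,u)\le y$. ∎

**Proof of Theorem 2.** Call a node *external* if its period is not $t$. Divide $(0,1]$ into *blocks*, the maximal intervals on which every external coordinate of $g$ is constant. There are finitely many blocks.

Fix a cell, and put $a=(t,x_t)$ and $b=(t,h(\mathbf x))$. If $a=b$, the counterfactual is known and the cell contributes zero to every difference below. So suppose $a\ne b$.

Let $B$ and $B'$ be the first and last blocks that meet the interval $I=\{u:g_{\mathbf x}(u)=q\}$. Let $e$ and $e+d$ be the smallest and largest values of $g_b$ on $B$. Define $e'$ and $e'+d'$ in the same way on $B'$.

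*Step 1: the cellwise range.* We show that

$$
e\le r_b\le e'+d'\qquad\text{for all }r\in\mathcal R(\mathbf x,q). \tag{11}
$$

The support condition and (2) imply the following fact. For any external node $c$ and any period-$t$ node $c'$, there is a $u$ with $(r_c,r_{c'})=(g_c(u),g_{c'}(u))$.

Let $v\le v'$ be the right endpoints of $I$ and $B'$. If $v'=1$, the upper bound holds because $r_b$ is a value of $g_b$. If $v'<1$, we find an external node $c$ that jumps at $v'$ and has $r_c\le g_c(v')$. Some coordinate of $g_{\mathbf x}$ jumps at $v$, and there are two cases.

- If that coordinate is external, then $v=v'$ and we take it as $c$.
- If it is $a$, let $c$ be any external node that jumps at $v'$. Apply the fact to $(c,a)$. Since $r_a=g_a(v)$, the resulting $u$ is at most $v$. Hence $r_c\le g_c(v')$.

Now apply the fact to $(c,b)$. The resulting $u$ is at most $v'$, so $r_b\le g_b(v')=e'+d'$. The lower bound follows by the same argument at the left endpoints.

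*Step 2: two random paths.* Rescale each block to $(0,1]$. On that block, a nonconstant period-$t$ coordinate of $g$ is an increasing affine transformation of $\sum_k\lambda_k\mathbf 1\{u>c_k\}$. There are at most $K-1$ weights $\lambda_k$, which are positive and sum to one.

Redraw the points $c_k$ from the law of $c^-$ in Lemma 3, independently across nodes and blocks. Almost surely, no point drawn for one node equals a point drawn for another. Separate any tied points of the same node slightly, in the order of their indices, without crossing other points or the ends of the block. Call the resulting path $\gamma^-$. Construct $\gamma^+$ in the same way from $c^+$.

Within a block, only the period-$t$ coordinate of $\gamma^\pm_{\mathbf x}$ varies, and it takes the same values as before. Hence both paths are admissible, and every cell meets the same blocks as before.

*Step 3: expected extrema.* Put $\rho=1-1/K$. Let $\Lambda\in[0,1]$ be the level $q_t$ on the normalized scale of $g_a$ in $B$, with $\Lambda=0$ if $g_a$ is constant there. Define $\Lambda'$ likewise in $B'$.

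By Lemma 3, the left endpoint of the cell within $B$ has mean at most $\rho\Lambda$ under $\gamma^-$. Its right endpoint within $B'$ has mean at least $1/K+\rho\Lambda'$ under $\gamma^+$. We measure endpoints before separating ties, since the separation does not change their order relative to the jumps of $b$.

These endpoints are independent of the points drawn for $b$. Property (12) therefore gives

$$
E\Big[\min_{\gamma^-_{\mathbf x}(u)=q}\gamma^-_b(u)\Big]\le e+d\rho\Lambda,\qquad
E\Big[\max_{\gamma^+_{\mathbf x}(u)=q}\gamma^+_b(u)\Big]\ge e'+d'\Big(\frac1K+\rho\Lambda'\Big).
$$

If $B=B'$, the two expectations differ by at least $d/K$. If $B\neq B'$, then $e'\ge e+d$, and they differ by at least $(e'-e-d)+(d+d')/K$. In both cases the difference is at least $(e'+d'-e)/K$.

Averaging over cells and using (5) and (11), we obtain

$$
\overline\theta_h-\underline\theta_h\ge E[M(\gamma^+)]-E[m(\gamma^-)]\ge(\theta^U_h-\theta^L_h)/K.
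$$

Example 2 with $N=2$ and $\pi_{ij}=1/4$ gives equality. ∎

**Proof of Theorem 3.** Fix $\delta=1/L$ for a large integer $L$. Given an instance $w$ of (8) on $N$ vertices, set $\pi_{ij}=(1-\delta)w_{ij}+\delta/N^2$. The added term is symmetric, so $\nu(\pi)=(1-\delta)\nu(w)$. Also $1-\delta\le\mu\le1$. The inputs in Examples 2–4 can be built from $\pi$ in polynomial time.

For (i), divide all lengths by $(K-1)/(2K)$. By (7), the sharp width is at most $1+(K-1)\delta$ when $\nu(w)\le\delta$. It is at least $(1-\delta)\{1+(K-1)(\kappa-\delta)\}$ when $\nu(w)\ge\kappa-\delta$.

Suppose a valid procedure never exceeds $1+\kappa(K-1)-\varepsilon$ times the sharp width. For small $\delta$, its length in the first case is then below the lower bound for the second case. Its output decides (8), contradicting $\mathrm P\neq\mathrm{NP}$.

For (ii) and (iii), use (9) and (10). The sharp width is at most $11\delta$ in the first case and at least $\kappa-12\delta$ in the second. Take $12\delta\le\varepsilon$. Validity forces a length of at least $\kappa-\varepsilon$ in the second case. If the length were below $\kappa-\varepsilon$ whenever the sharp width is at most $\varepsilon$, the output would again decide (8). ∎

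## Appendix 2: Auxiliary Lemmas

**Lemma 1.** *Under A1–A3, the sharp bounds are given by (5).*

**Proof.** Consider any structure that reproduces the data, with structural function $\tilde g$ and unobservables $\tilde U_t$. By (2), $\tilde g$ is admissible and $(\mathbf X,\tilde g_{\mathbf X}(\tilde U_t))$ has the law of $(\mathbf X,\mathbf Q)$. Its parameter therefore lies in $[m(\tilde g),M(\tilde g)]$.

Conversely, let $\gamma$ be admissible and let $\eta\in(0,1)$. For each $\mathbf x$, the sets $I(\mathbf x,q)=\{u:\gamma_{\mathbf x}(u)=q\}$, $q\in\Gamma_{\mathbf x}$, partition $(0,1]$ into intervals of positive length. By left-continuity, the maximizers of $\psi(\mathbf x,\gamma(u))$ within each interval also form a set of positive length. Let $\zeta(\mathbf x,q)$ be the mixture that puts weight $1-\eta$ on the uniform law on these maximizers and weight $\eta$ on the uniform law on $I(\mathbf x,q)$.

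Given the true $(\mathbf X,U_1,\dots,U_T)$, draw $\tilde U_t$ from $\zeta(\mathbf X,g_{\mathbf X}(U_t))$, independently across $t$. Then $\gamma_{(t,X_t)}(\tilde U_t)=Y_t$ for every $t$, so the joint law of the outcomes is reproduced. Given $\mathbf X$, all the $\tilde U_t$ have the same positive density on $(0,1]$.

Their common marginal distribution function $H$ is continuous and strictly increasing. The structure with function $\gamma\circ H^{-1}$ and unobservables $H(\tilde U_t)$ satisfies A1–A3. Its parameter tends to $M(\gamma)$ as $\eta\to0$. Using minimizers gives $m(\gamma)$. ∎

That pairwise conditions suffice in the next lemma reflects a general property of sublattices (Baker and Pixley, 1975). We give a direct proof.

**Lemma 2.** *Under A1–A3, finitely many requirements $r_{a_i}=y_i\in\mathcal Y$ are met by some $r\in\mathcal R$ if and only if (4) holds. For each $y$, the map $(a,b)\mapsto C_{b,a}(y)$ is universally measurable.*

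**Proof.** A vector $q\in\mathcal Y^T$ belongs to $\Gamma_{\mathbf x}$ exactly when the intervals $(P(Y_t<q_t|\mathbf x),P(Y_t\le q_t|\mathbf x)]$ have a common point. This means $P(Y_t<q_t|\mathbf x)<P(Y_s\le q_s|\mathbf x)$ for all $s,t$. Hence $r\in\mathcal R$ if and only if $r_{c'}\le f(r_c)$ for every link $f$ from a node $c$ to a node $c'$. Links are weakly increasing, so (4) is necessary.

Now suppose (4) holds. A link $f$ from $a_i$ to itself satisfies $f(y_i)\le y_i$, so $C_{a_i,a_i}(y_i)=f(y_i)=y_i$. By (2), $y_i=g_{a_i}(u_i)$ for some $u_i$. Necessity applied to $g(u_i)$ then gives $C_{c,a_i}(y_i)\ge g_c(u_i)$ for every $c$. Therefore

$$
r_c\equiv\min\Big\{g_c(1),\ \min_iC_{c,a_i}(y_i)\Big\}
$$

belongs to $\mathcal Y$, and $r_{a_i}=y_i$ by (4).

Let $f$ be a link from $c$ to $c'$. If $r_c=g_c(1)$, then $f(r_c)\ge g_{c'}(1)\ge r_{c'}$. Otherwise $r_c$ is the value at some $y_i$ of a chain from $a_i$. Extending that chain by $f$ gives $f(r_c)\ge C_{c',a_i}(y_i)\ge r_{c'}$. Thus $r\in\mathcal R$.

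Finally, $\{(a,b):C_{b,a}(y)\le y'\}$ is a countable union of projections of Borel sets. It is analytic, and hence universally measurable. ∎

The proof of the last lemma uses ironing, as in Myerson (1981).

**Lemma 3.** *Let $\lambda_1,\dots,\lambda_J>0$ sum to one, with $J\le K-1$. Put $\Lambda_k=\lambda_1+\dots+\lambda_k$, $\Lambda_0=0$, and $\rho=1-1/K$. There are random weakly increasing vectors $c^-,c^+\in(0,1)^J$ with atomless coordinates such that*

$$
\sum_k\lambda_kP(c_k^\pm<u)=u\qquad\text{for all }u\in[0,1]. \tag{12}
$$

*With $c^-_0=0$ and $c^+_{J+1}=1$, they also satisfy*

$$
E[c^-_k]\le\rho\Lambda_k,\qquad E[c^+_{k+1}]\ge\frac1K+\rho\Lambda_k,\qquad k=0,\dots,J.
$$

**Proof.** Define a *pooling* by splitting $\{1,\dots,J\}$ into runs of consecutive indices. All $c_k$ in a run $\{i+1,\dots,j\}$ are set equal to one uniform draw from $(\Lambda_i,\Lambda_j)$. Every pooling satisfies (12), as does every mixture of poolings.

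There are finitely many poolings. By the minimax theorem, a suitable mixture $c^-$ exists if, for every $p\in[0,\infty)^J$, some pooling satisfies

$$
\sum_kp_kE[c_k]\le\rho\sum_kp_k\Lambda_k.
$$

Let $G$ interpolate linearly between $G(0)=0$ and the values $G(\Lambda_k)=p_1+\dots+p_k$. Let $\hat G$ be its least concave majorant. End a run at each $k$ with $\hat G(\Lambda_k)=G(\Lambda_k)$. Since $\hat G$ is linear on each run, this pooling has $\sum_kp_kE[c_k]=\int u\,d\hat G(u)$.

Let $f(u)=\Lambda_k$ on $(\Lambda_{k-1},\Lambda_k]$. For every $j\le J$, the Cauchy–Schwarz inequality gives

$$
\rho\int_0^{\Lambda_j}f(u)\,du=\frac\rho2\Big(\Lambda_j^2+\sum_{k\le j}\lambda_k^2\Big)\ge\frac\rho2\Big(1+\frac1{K-1}\Big)\Lambda_j^2=\int_0^{\Lambda_j}u\,du.
$$

The derivative of $\hat G$ is a nonnegative combination of the indicators of the intervals $(0,\Lambda_j)$. Consequently,

$$
\int u\,d\hat G\le\rho\int f\,d\hat G\le\rho\int f\,dG=\rho\sum_kp_k\Lambda_k.
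$$

The second inequality follows by summation by parts, because $f$ is increasing and $\hat G\ge G$ with equality at $0$ and $1$. This establishes $c^-$.

To obtain $c^+$, let $\tilde c$ be the vector just constructed for the reversed weights, and set $c^+_k=1-\tilde c_{J+1-k}$. Property (12) is preserved, and $E[c^+_{k+1}]\ge1-\rho(1-\Lambda_k)=1/K+\rho\Lambda_k$. ∎
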